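\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\witt}{\mathfrak{w}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathbf{e}}

\title{Global Finite-Time Feedback Stabilization of McKean-Vlasov PDEs\\ on the Torus with Three Control Potentials}
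\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every stationary density of the McKean-Vlasov PDE on $\T^d$, with positive diffusion and Lipschitz potentials, can be stabilized globally and in any prescribed finite time by three scalar controls (two if $d=1$). The controls multiply explicit trigonometric potentials that depend only on $d$. The feedback is nonlinear and time-varying: it reads finitely many Fourier coefficients at each of a sequence of sampling times that accumulate at the final time. It is built from the target and the final time alone, without knowledge of the diffusion coefficient or the potentials. It brings every square-integrable probability density exactly to the target, and the target is Lyapunov stable. The controls need not be bounded, but their $L^1$ norm in time is bounded uniformly in the initial density and tends to zero with the initial error. In dimension one, for trigonometric control potentials and short times, we show that exact steering with small controls can fail in $L^p$ for each $p>1$, and in $L^1$ when there is only one control.
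\end{abstract}

\section{Introduction}

The \emph{McKean-Vlasov equation} governs the density $\mu(t,x)$ of a large population of diffusing particles with mean-field interaction. On the torus $\Omega=\T^d=(\R/2\pi\Z)^d$ it reads
\begin{equation}\label{eq:mv}
\partial_t\mu=\nabla\cdot\bigl[\sigma\nabla\mu+\mu\nabla v[\mu]\bigr],\qquad v[\mu]:=V+W*\mu,
\end{equation}
with diffusion coefficient $\sigma>0$, external potential $V$ and interaction potential $W$. Its stationary densities are the solutions of
\begin{equation}\label{eq:stat}
\bar\mu=Z^{-1}\exp\bigl(-v[\bar\mu]/\sigma\bigr),
\end{equation}
where $Z$ normalizes the mass. For attractive interactions there may be several of them, some unstable \cite{CGPS}. We study how to stabilize a chosen one by modulating finitely many external potentials.

Riccati feedback for the linear Fokker-Planck equation was developed by Breiten, Kunisch and Pfeiffer \cite{BKP}. Kalise, Moschen and Pavliotis extended it to \eqref{eq:mv}. Their main theorem \cite[Thm.~3.6]{KMP} gives, for each $\delta>0$, a linear feedback under which solutions that start close to $\bar\mu$ in $L^2$ converge at rate $\delta$. It uses one control potential for each eigenvalue of the linearized operator with real part at least $-\delta$, and both the potentials and the feedback are computed from $\sigma$, $V$ and $W$. The same authors have since treated general Wasserstein gradient flows \cite{KMP2}, several species \cite{KMP3} and finite swarms \cite{KMP4}. All of these results are local and exponential. Moreover, stabilizing the linearization takes at least as many controls as the largest multiplicity of the eigenvalues to be moved \cite[Thm.~3.2]{KMP3}. For $V=W=0$ and $d\ge2$, this number is unbounded as $\delta\to\infty$.

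Finite-time stabilization of parabolic equations is known for boundary or distributed controls that enter additively, through work of Coron and Nguyen \cite{CN}, Coron and Xiang \cite{CX}, and Xiang \cite{X}. For bilinear controls, the closest results are open-loop. They include local controllability of the Fokker-Planck equation by a localized space-dependent drift \cite{DL}, and exact controllability to the ground state by the moment method \cite{ACU}. For a nonlinear heat equation with finitely many multiplicative controls, \cite{DPU} proves global approximate controllability on $\T^d$ and exact controllability for $d=1$. The exact results in these works use a controllable linearization. With a few trigonometric potentials this is not available: at a uniform state, the linearized controls reach only finitely many Fourier modes.

To our knowledge, neither finite-time stabilization of \eqref{eq:mv} by finitely many potentials, nor one finite family of potentials that serves all models and all rates, has appeared in the literature. We obtain both, globally, by using Lie brackets of the control fields in place of the linearization.

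\subsection{Contributions and main results}

We use the control mechanism of \cite{KMP},
\begin{equation}\label{eq:ctrl}
\partial_t\mu=\nabla\cdot\Bigl[\sigma\nabla\mu+\mu\Bigl(\nabla v[\mu]+\sum_{j=1}^m u_j(t)\nabla\alpha_j\Bigr)\Bigr],
\end{equation}
and assume only that $V$ and $W$ are Lipschitz. The shape functions can be fixed once and for all as
\begin{equation}\label{eq:three}
\alpha_1=\sum_{j=1}^d\cos x_j,\qquad \alpha_2=\sum_{j=1}^d j\sin x_j,\qquad \alpha_3=\sum_{1\le j\le l\le d}\cos(x_j+x_l),
\end{equation}
or, if $d=1$, as
\begin{equation}\label{eq:two}
\alpha_1=\cos x,\qquad \alpha_2=\sin 2x .
\end{equation}

Our main result is Theorem~\ref{thm:main}. Given $\bar\mu$ and $T\in(0,1]$, it provides one sampled feedback law such that, for \emph{every} $(\sigma,V,W)$ satisfying \eqref{eq:stat} and \emph{every} probability density $\mu_0\in L^2(\Omega)$,
\[
\mu(t)=\bar\mu\quad\text{for all }t\ge T,\qquad \int_0^T|u(t)|\,dt\le C .
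\]
The constant depends on the model and on $T$, but not on $\mu_0$. In addition, $\sup_t\|\mu(t)-\bar\mu\|_{2}$ and $\|u\|_{L^1}$ tend to zero as $\mu_0\to\bar\mu$ in $L^2$. Compared with \cite{KMP}, convergence is global, it occurs in finite time, three controls suffice, and the design uses the model only through $\bar\mu$. Corollary~\ref{cor:exp} gives a variant with a constant sampling period and a fixed number of measurements, both chosen according to the model and to $\delta$. It yields global exponential stabilization at any rate $\delta$.

Unlike the Riccati feedback, our law acts through short pulses of large amplitude, and we do not bound its quadratic cost. Theorem~\ref{thm:sharp} shows that some loss of this kind is necessary. For $d=1$, any trigonometric shape functions and any $p>1$, there is a smooth model with initial data arbitrarily close to $\bar\mu$ that cannot be steered to $\bar\mu$ in short time by controls small in $L^p$. With one shape function this also holds for $p=1$. Thus, on the circle, both the exponent $1$ and the number of controls in \eqref{eq:two} are optimal for trigonometric shape functions.

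The proof alternates between removing the frequencies up to $N$ and letting diffusion act, in the manner of Lebeau and Robbiano \cite{LR}; see also \cite{CN,X,Mar}. Generating directions from low modes goes back to Agrachev and Sarychev \cite{AS}. Qualitative generation of diffeomorphisms is studied in \cite{AC,AS2}, and for gradient fields in \cite{BP}. Feedback laws that exploit higher-order terms have precedents in \cite{MS,CRX}. What we need is a quantitative statement, Proposition~\ref{prop:synth}: a small displacement of frequency $N$ and size $\varepsilon$ costs at most $e^{\kappa\log^2N}\varepsilon^{1/(\kappa N)}$ in $L^1$. We prove it with nested balanced commutators, a device familiar from the Solovay-Kitaev algorithm \cite{DN}. Theorem~\ref{thm:sharp} rests on a quadratic drift of the type studied by Beauchard and Marbach \cite{BM} and, for several inputs, by Gherdaoui \cite{G}.

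\subsection{Outline of the paper}

Section~\ref{sec:prelim} fixes the setting and proves two parabolic estimates. Section~\ref{sec:control} constructs the feedback and proves the stabilization results. Section~\ref{sec:sharp} proves the obstruction. Appendix~\ref{app} contains the bracket computations for \eqref{eq:three} and \eqref{eq:two}.

\section{Preliminaries and well-posedness}\label{sec:prelim}

\subsection{Notation}

Let $\|\cdot\|_p$ be the norm of $L^p(\Omega)$, and let $\D$ be the set of probability densities in $L^2(\Omega)$. For a signed measure $y$ of zero mass, set
\[
\|y\|_*:=\sup\Bigl\{\int_\Omega f\,y:\ \|\nabla f\|_\infty\le1\Bigr\}\le\pi\sqrt d\,\|y\|_1 .
\]
On differences of probability measures this is the $1$-Wasserstein distance. The push-forward of $\mu$ by $\Phi$ is $\Phi_\#\mu$. Maps of $\Omega$ are identified with lifts of the form $\id+{}$periodic, so that $\|\Phi_\#\mu-\Psi_\#\mu\|_*\le\|\Phi-\Psi\|_\infty$.

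A trigonometric polynomial has degree at most $N$ if its frequencies satisfy $\max_j|k_j|\le N$. The real trigonometric polynomial vector fields form a Lie algebra $\witt$, with bracket $[X,Y]=DY\,X-DX\,Y$. Those of degree at most $N$ form the space $\witt_N$. The coordinate vectors are $\e_1,\dots,\e_d$.

Let $\chi_N$ be a product of Jackson kernels \cite[Ch.~7]{DeL}. It is an even nonnegative trigonometric polynomial of degree at most $N$, with integral one and first absolute moment at most $C_d/N$. Hence
\begin{equation}\label{eq:jackson}
\|\chi_N*f-f\|_\infty\le \frac{C_d}{N}\|\nabla f\|_\infty,\qquad
\|\chi_N*y-y\|_*\le \frac{C_d}{N}\|y\|_1,\qquad \|\chi_N*y\|_*\le\|y\|_* .
\end{equation}

Constants $C,c>0$ may depend on $d$, the shape functions, $\bar\mu$ and $(\sigma,V,W)$, but never on the initial density. Constants written $\bar C,\bar c,c_0,\kappa$ depend only on $d$, the shape functions and $\bar\mu$. Only the latter enter the feedback.

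\subsection{Model setup}

\begin{assumption}[Model assumptions]\label{ass}
We have $\sigma>0$ and $V,W\in W^{1,\infty}(\Omega)$, and the probability density $\bar\mu$ solves \eqref{eq:stat}. We then call $(\sigma,V,W)$ a \emph{model for} $\bar\mu$. The shape functions $\alpha_1,\dots,\alpha_m$ are real trigonometric polynomials.
\end{assumption}

By \eqref{eq:stat}, $\bar\mu$ is positive and Lipschitz. In particular, the weighted norm used in \cite{KMP} is equivalent to $\|\cdot\|_2$. Conversely, if $\bar\mu$ is a positive Lipschitz density, then every $\sigma>0$ and every Lipschitz $W$ occur in a model for $\bar\mu$, with $V=-\sigma\log\bar\mu-W*\bar\mu$. We write
\[
X_j:=-\nabla\alpha_j,\qquad b_u(t,x):=\sum_{j=1}^m u_j(t)X_j(x),
\]
so that the control term in \eqref{eq:ctrl} is $-\nabla\cdot(\mu b_u)$.

\begin{proposition}[Well-posedness]\label{prop:wp}
For $\mu_0\in\D$ and $u\in L^\infty(0,t_1;\R^m)$, equation \eqref{eq:ctrl} has a unique $\D$-valued weak solution $\mu\in C([0,t_1];L^2)\cap L^2(0,t_1;H^1)$ with $\partial_t\mu\in L^2(0,t_1;H^{-1})$ and $\mu(0)=\mu_0$.
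\end{proposition}

\begin{proof}
For $\nu\in C([0,t_1];\D)$, replace $v[\mu]$ by $v[\nu]$ in \eqref{eq:ctrl}. The resulting linear equation has a drift bounded uniformly in $\nu$. It therefore has a unique weak solution $\Gamma(\nu)$, bounded in $C([0,t_1];L^2)$ uniformly in $\nu$. Testing with $1$ and with the negative part shows that $\Gamma(\nu)$ is $\D$-valued. The difference $z=\Gamma(\nu)-\Gamma(\nu')$ satisfies $\frac{d}{dt}\|z\|_2^2\le C'(\|z\|_2^2+\|\nu-\nu'\|_2^2)$, with $C'$ independent of $\nu,\nu'$. Hence a power of $\Gamma$ is a contraction.
\end{proof}

\subsection{Estimates for the perturbation}

The perturbation $y:=\mu-\bar\mu$ has zero mean and solves
\begin{equation}\label{eq:y}
\partial_ty=\sigma\Delta y+\nabla\cdot F-\nabla\cdot(yb_u)-\nabla\cdot(\bar\mu b_u),\qquad F:=y\nabla v[\mu]+\bar\mu\,\nabla W*y .
\end{equation}
Since $\mu$ is a probability density, $\|\nabla v[\mu]\|_\infty\le\|\nabla V\|_\infty+\|\nabla W\|_\infty$. Thus $\|F\|_q\le C\|y\|_q$ for $q=1,2$, with no smallness condition on $y$.

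\begin{lemma}[Smoothing]\label{lem:smooth}
If $u=0$, then for $0<t\le1$,
\[
\|y(t)\|_1\le Ct^{-1/2}\|y(0)\|_*,\qquad \|y(t)\|_2\le Ct^{-(d+2)/4}\|y(0)\|_* .
\]
\end{lemma}

\begin{proof}
The heat semigroup satisfies $\|\nabla e^{\sigma t\Delta}f\|_\infty\le Ct^{-1/2}\|f\|_\infty$. By duality and Duhamel's formula,
\[
\|y(t)\|_1\le Ct^{-1/2}\|y(0)\|_*+C\int_0^t(t-s)^{-1/2}\|y(s)\|_1\,ds .
\]
The singular Gr\"onwall inequality gives the first bound. In particular $\|y\|_1\le B:=Ct^{-1/2}\|y(0)\|_*$ on $[t/2,t]$. We now use Nash's inequality \cite{Nash} for functions of zero mean, $\|y\|_2^{2+4/d}\le C\|\nabla y\|_2^2\|y\|_1^{4/d}$. On $[t/2,t]$, the function $E=\|y\|_2^2$ satisfies
\[
E'\le-\sigma\|\nabla y\|_2^2+CE\le-cB^{-4/d}E^{1+2/d}+CE .
\]
Integration gives $E(t)\le CB^2t^{-d/2}$.
\end{proof}

\begin{lemma}[Energy estimate]\label{lem:energy}
For $s\le t\le s+1$ and $\ell:=\int_s^t|u|$, we have $\|y(t)\|_2\le Ce^{C\ell}(\|y(s)\|_2+\ell)$.
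\end{lemma}

\begin{proof}
Test \eqref{eq:y} with $y$. We have $\int y\,\nabla\cdot(yb_u)=\frac12\int y^2\,\nabla\cdot b_u$ and $\|\nabla\cdot(\bar\mu b_u)\|_2\le C|u|$. Hence $\frac{d}{dt}\|y\|_2^2\le C(1+|u|)\|y\|_2^2+C|u|\,\|y\|_2$, and Gr\"onwall's inequality applies.
\end{proof}

\section{Control problem formulation and pulse feedback}\label{sec:control}

We first show that a fast control transports the density by a diffeomorphism, and estimate the cost of producing a given small displacement. We then choose the displacements and close the loop.

\subsection{Formulation}

\begin{definition}[Saturation]
The shape functions are \emph{saturating} if $X_1,\dots,X_m$ generate the Lie algebra $\witt$.
\end{definition}

\begin{lemma}[Saturating families]\label{lem:sat}
The family \eqref{eq:three} is saturating for every $d\ge1$. The family \eqref{eq:two} is saturating for $d=1$.
\end{lemma}

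The proof is in Appendix~\ref{app}. The four Fourier modes used in the one-dimensional experiments of \cite{KMP} contain \eqref{eq:two}, so they are saturating too. Throughout this section the shape functions are saturating.

A \emph{pulse} is a piecewise constant function $w:[0,1]\to\R^m$. Its \emph{cost} is $|w|_1:=\int_0^1|w|$, and $\Phi_w$ is the time-one map of $b_w$. Concatenating pulses, with time rescaled to $[0,1]$, composes their maps and adds their costs. The pulse $-w(1-\cdot)$ has the map $\Phi_w^{-1}$. To \emph{play $w$ on $[t_0,t_0+\tau]$} means to use $u(t)=\tau^{-1}w((t-t_0)/\tau)$ there. The $L^1$ norm of this control is $|w|_1$, whatever $\tau$ is.

\begin{lemma}[Fast pulses]\label{lem:fast}
There is $c_0$ such that, if $w$ is played on $[t_0,t_0+\tau]$ with $\tau\le1$, then
\[
\|\mu(t_0+\tau)-(\Phi_w)_\#\mu(t_0)\|_*\le Ce^{c_0|w|_1}\sqrt\tau .
\]
\end{lemma}

\begin{proof}
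Let $\|\nabla f\|_\infty\le1$. Mollification gives $\tilde f$ with $\|\tilde f-f\|_\infty\le\sqrt\tau$, $\|\nabla\tilde f\|_\infty\le1$ and $\|D^2\tilde f\|_\infty\le C\tau^{-1/2}$. Let $g$ solve $\partial_tg+b_u\cdot\nabla g=0$ with $g(t_0+\tau)=\tilde f$, so that $g(t_0)=\tilde f\circ\Phi_w$. Gr\"onwall's inequality for the first two derivatives of the flow gives
\[
\|\nabla g\|_\infty+\|D^2g\|_\infty\le Ce^{c_0|w|_1}\tau^{-1/2},
\]
with $c_0$ depending only on the $X_j$. Now integrate $\frac{d}{dt}\int g\mu=\int(\sigma\Delta g-\nabla v[\mu]\cdot\nabla g)\mu$ over the interval.
\end{proof}

\subsection{Synthesis of high-frequency displacements}

Give $\C^d$ the maximum norm. Let $S_\rho:=\{z\in\C^d:\max_j|\operatorname{Im}z_j|<\rho\}$, and let $\|\cdot\|_{S_\rho}$ be the supremum norm on this strip. Cauchy's estimate gives $\|Da\|_{S_{\rho-\beta}}\le\|a\|_{S_\rho}/\beta$ for holomorphic $a$.

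For $\rho\in(0,1]$ and $K,A\ge1$, let $\Rc(\rho,K,A)$ be the set of $E\in\witt$ with the following property. For every real $s$ with $\theta:=A|s|^{1/K}\le1$, there is a pulse $w$ such that $\Phi_w$ extends holomorphically to $S_\rho$ and
\[
|w|_1\le\theta,\qquad \|\Phi_w-\id-sE\|_{S_\rho}\le\theta|s| .
\]
This set grows when $\rho$ decreases and when $K$ or $A$ increases.

\begin{lemma}[Sums and brackets]\label{lem:rules}
There is an absolute constant $C_1$ with the following property. Let $0<\beta<\rho\le1$ and $M\ge1$, and let $E_1,\dots,E_J\in\Rc(\rho,K,A)$ satisfy $\|E_i\|_{S_\rho}\le M$. Set $A':=C_1(JM/\beta)^4A$. Then
\begin{enumerate}
\item[(i)] $\sum_ic_iE_i\in\Rc(\rho-\beta,K,A')$ for all real $c_i$ with $|c_i|\le M$;
\item[(ii)] $[E_1,E_2]\in\Rc(\rho-\beta,2K,A')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $A'|s|^{1/K}\le1$, so that $|s|\le|s|^{1/K}\le1/A'$. Apply the definition to $E_i$ with parameter $c_is$. This gives a pulse of cost at most $AM|s|^{1/K}$ whose map $\id+a_i$ satisfies
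\[
\|a_i-sc_iE_i\|_{S_\rho}\le AM^2|s|^{1+1/K},\qquad \|a_i\|_{S_\rho}\le\eta:=2M^2|s| .
\]
For $C_1$ large, $J\eta\le\beta/2$. The successive images of a point of $S_{\rho-\beta}$ then stay in $S_{\rho-\beta/2}$, where $\|Da_i\|\le2\eta/\beta$. So the composition of the $J$ maps differs from $\id+\sum_ia_i$ by at most $2J^2\eta^2/\beta$. The total error is at most $(JM^2A+8J^2M^4/\beta)|s|^{1+1/K}$, and the cost is at most $JMA|s|^{1/K}$.

(ii) Let $A'|s|^{1/(2K)}\le1$ and $s\neq0$. Put $t=|s|^{1/2}$ and $\theta=At^{1/K}$, so that $t\le t^{1/K}\le1/A'$ and $\theta\le1$. There are pulses of cost at most $\theta$ with maps $\id+a$ and $\id+b$ such that
\[
\|a-tE_2\|_{S_\rho}\le\theta t,\qquad \|b-\operatorname{sign}(s)\,tE_1\|_{S_\rho}\le\theta t .
\]
Both $a$ and $b$ are bounded by $2Mt$ on $S_\rho$. By bilinearity and Cauchy's estimate,
\begin{equation}\label{eq:bil}
\|[b,a]-s[E_1,E_2]\|_{S_{\rho-\beta}}\le6M\theta t^2/\beta .
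\end{equation}

Set $r_0=\beta/(20Mt)$, which is at least $2$ for $C_1$ large. Let $\zeta\in\C$ with $|\zeta|\le r_0$, and let $z\in S_{\rho-\beta/2}$. The map $z'\mapsto z-\zeta a(z')$ sends the closed polydisc of radius $\beta/10$ about $z$ into itself, with Lipschitz constant at most $1/4$. Its fixed point defines $(\id+\zeta a)^{-1}(z)$, holomorphically in $(\zeta,z)$. For $\zeta=1$ and real $z$ it is real, so it agrees with the inverse diffeomorphism. The same holds for $b$. Therefore, for $z\in S_{\rho-\beta}$,
\[
G(\zeta,z):=(\id+\zeta a)^{-1}\circ(\id+\zeta b)^{-1}\circ(\id+\zeta a)\circ(\id+\zeta b)(z)-z
\]
is holomorphic and bounded by $\beta$. Its Taylor series in $\zeta$ starts with $\zeta^2[b,a](z)$. Cauchy's bounds on the remaining coefficients give
\[
|G(1,z)-[b,a](z)|\le\beta\sum_{k\ge3}r_0^{-k}\le2\cdot20^3M^3t^3/\beta^2 .
\]
Now $\id+G(1,\cdot)$ is the map of a pulse of cost at most $4\theta$. Together with \eqref{eq:bil} and $t\le\theta$, this proves (ii).
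\end{proof}

A bracket can nearly double the frequency, so frequency $N$ needs only about $\log_2N$ levels of nesting.

\begin{proposition}[Cost of a displacement]\label{prop:synth}
There is $\kappa\ge1$ with the following property. Let $N\ge2$ and $\xi\in\witt_N$, and suppose that
\[
\theta_N(\xi):=e^{\kappa\log^2N}\|\xi\|_\infty^{1/(\kappa N)}\le1 .
\]
Then there is a pulse $w$ with $|w|_1\le\theta_N(\xi)$ and $\|\Phi_w-\id-\xi\|_\infty\le\theta_N(\xi)\|\xi\|_\infty$.
\end{proposition}

\begin{proof}
Let $\B_N$ be the set of fields $\cos(k\cdot x)\e_j$ and $\sin(k\cdot x)\e_j$ of degree at most $N$. For small $|s|$, the time-$s$ flow of $X_j$ is holomorphic on $S_1$ and equals $\id+sX_j+O(s^2)$ there. Hence $X_j\in\Rc(1,1,A)$ for some $A$. By saturation and finitely many applications of Lemma~\ref{lem:rules}, we have $\B_3\subset\Rc(1/2,K_0,A_0)$ for some $K_0,A_0$.

Let $l\ge0$, let $k\in\Z^d$ have degree at most $2^{l+1}+2$, and fix $j$. We can write $k=p+q$ with $p,q$ of degree at most $2^l+2$ and $q_j-p_j\in\{1,2\}$. Then
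\begin{equation}\label{eq:half}
[e^{\ii p\cdot x}\e_j,\,e^{\ii q\cdot x}\e_j]=\ii(q_j-p_j)\,e^{\ii(p+q)\cdot x}\e_j .
\end{equation}
Take real and imaginary parts. Each element of $\B_{2^{l+1}+2}$ is thus a combination of two brackets of elements of $\B_{2^l+2}$, with coefficients of modulus at most one.

Fix $N\ge2$, and set $L=\lceil\log_2N\rceil$ and $\beta=1/(N(2L+2))$. Note that $N\le2^L+2\le3N$. On $S_{1/N}$, the elements of $\B_{3N}$ and their pairwise brackets are bounded by $M=6e^{6d}N$. Start from $\B_3\subset\Rc(1/N,K_0,A_0)$, and apply part (ii) followed by part (i) of Lemma~\ref{lem:rules}, $L$ times. Each application multiplies $A$ by at most $N^{\bar C}$, so
\[
\B_N\subset\Rc\bigl(2\beta,\,2^LK_0,\,A_0N^{2\bar CL}\bigr).
\]
If $\xi=0$, take $w=0$. Otherwise $\xi/\|\xi\|_\infty$ is a combination of at most $2d(2N+1)^d$ elements of $\B_N$, with coefficients of modulus at most $2$. One more application of part (i) places it in $\Rc(\beta,2K_0N,e^{\bar C\log^2N})$. Take $s=\|\xi\|_\infty$ and $\kappa$ large.
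\end{proof}

\subsection{Fine and coarse corrections}

Near $\bar\mu$ we use the displacement
\begin{equation}\label{eq:xi}
\xi_N[y]:=\bigl(\chi_N*(1/\bar\mu)\bigr)\,\nabla\Delta^{-1}(\chi_N*y)\in\witt_{2N}.
\end{equation}
It is chosen so that $\nabla\cdot(\bar\mu\,\xi_N[y])$ approximates $y$ in the norm $\|\cdot\|_*$.

\begin{lemma}[Fine correction]\label{lem:fine}
Let $\mu\in\D$, $y=\mu-\bar\mu$ and $\xi=\xi_N[y]$. Then $\|\xi\|_\infty\le\bar CN^d\|y\|_*$. Moreover, there is $\bar c>0$ such that, if $\|y\|_*\le\bar cN^{-2d-3}$, then
\[
\|(\id+\xi)_\#\mu-\bar\mu\|_*\le\bar CN^{-1}\|y\|_1 .
\]
\end{lemma}

\begin{proof}
Put $Y=\nabla\Delta^{-1}(\chi_N*y)$. Since $|\hat y(k)|\le\bar C|k|\,\|y\|_*$, each Fourier coefficient of $Y$ is at most $\bar C\|y\|_*$. This gives the first claim. By Bernstein's inequality, $\|\xi\|_{C^1}\le\bar CN^{d+1}\|y\|_*$. For $\bar c$ small we therefore have
\begin{equation}\label{eq:small}
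\|D\xi\|_\infty\le\tfrac12,\qquad \|\xi\|_{C^1}^2+\|\xi\|_\infty\|y\|_1\le\bar CN^{-1}\|y\|_1 .
\end{equation}

Let $f$ be smooth with $\|\nabla f\|_\infty\le1$. For $s\in[0,1]$, the map $\Psi_s=\id+s\xi$ is a diffeomorphism. A change of variables gives
\[
\int(f\circ\Psi_1-f)\bar\mu=\int_0^1\!\!\int\nabla f\cdot\Bigl(\frac{\bar\mu\xi}{\det D\Psi_s}\Bigr)\circ\Psi_s^{-1}\,dx\,ds=\int\nabla f\cdot\bar\mu\xi+O(\|\xi\|_{C^1}^2),
\]
because $\bar\mu$ is Lipschitz. Also $|\int(f\circ\Psi_1-f)y|\le\|\xi\|_\infty\|y\|_1$.

The operator $\nabla\Delta^{-1}$ is convolution with the gradient of the Green function, which is integrable. Hence $\|Y\|_1\le\bar C\|y\|_1$, and \eqref{eq:jackson} applied to $1/\bar\mu$ gives $\|\bar\mu\xi-Y\|_1\le\bar CN^{-1}\|y\|_1$. Using \eqref{eq:small} and $\nabla\cdot Y=\chi_N*y$, we obtain
\[
\int(f\circ\Psi_1)\mu-\int f\bar\mu=\int f\,(y-\chi_N*y)+O(N^{-1}\|y\|_1).
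\]
The last integral is bounded by \eqref{eq:jackson}.
\end{proof}

Far from $\bar\mu$, a qualitative statement is enough.

\begin{lemma}[Coarse correction]\label{lem:coarse}
Let $R\ge1$ and $r>0$. There are a finite set $\Pc$ of pulses and a rule that selects $w\in\Pc$ from finitely many Fourier coefficients of $\mu\in\D$, such that
\[
\|(\Phi_w)_\#\mu-\bar\mu\|_*\le r\qquad\text{whenever }\|\mu\|_2\le R .
\]
Both depend only on $R$, $r$, $\bar\mu$ and the shape functions.
\end{lemma}

\begin{proof}
First fix $\mu\in\D$. Choose smooth positive densities $\nu_0,\nu_1$ close in $L^1$ to $\mu,\bar\mu$. Following Moser \cite{Mo}, put $\nu_s=(1-s)\nu_0+s\nu_1$ and $Y_s=\nu_s^{-1}\nabla\Delta^{-1}(\nu_0-\nu_1)$. Then $\partial_s\nu_s+\nabla\cdot(\nu_sY_s)=0$, so the time-one map $\Psi$ of $Y_s$ satisfies $\Psi_\#\nu_0=\nu_1$.

The time-one map $\Psi^N$ of $\chi_N*Y_s$ tends uniformly to $\Psi$ as $N\to\infty$. Fix $N$ and let $J\to\infty$. Proposition~\ref{prop:synth} gives pulses with maps $\id+J^{-1}\chi_N*Y_{i/J}+o(J^{-1})$, uniformly in $x$ and in $0\le i<J$. Their composition is a consistent one-step scheme for a smooth ODE, so it tends uniformly to $\Psi^N$. Since
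\[
\|(\Phi_w)_\#\mu-\bar\mu\|_*\le\|\Phi_w-\Psi\|_\infty+\pi\sqrt d\,\bigl(\|\mu-\nu_0\|_1+\|\nu_1-\bar\mu\|_1\bigr),
\]
some pulse $w$ makes the left side less than $r/3$.

For fixed $w$, this condition is open in $\mu$ for $\|\cdot\|_*$. The set $\{\mu\in\D:\|\mu\|_2\le R\}$ is weakly compact in $L^2$, hence compact for $\|\cdot\|_*$. So a finite set $\Pc$ of pulses serves all of it. Let $\Lambda$ bound the Lipschitz constants of their maps, and choose $M$ with $\Lambda C_d/M\le r/3$. Select the first $w\in\Pc$ that minimizes $\|(\Phi_w)_\#(\chi_M*\mu)-\bar\mu\|_*$. By \eqref{eq:jackson}, exchanging $\mu$ and $\chi_M*\mu$ changes this quantity by at most $r/3$. The claim follows.
\end{proof}

\subsection{The feedback law}

For an integer $n\ge1$, set $N_n:=\lceil n^{5/6}\rceil$ and $M_n:=\lceil2^{n+1}C_d\rceil$. Call $\mu\in\D$ \emph{$n$-close} if $y=\mu-\bar\mu$ satisfies $\|\chi_{M_n}*y\|_*\le2^{-n}$. By \eqref{eq:jackson} and $\|y\|_1\le2$,
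\begin{equation}\label{eq:close}
\pi\sqrt d\,\|y\|_1\le2^{-n}\ \Longrightarrow\ \mu\text{ is $n$-close}\ \Longrightarrow\ \|y\|_*\le2^{1-n}.
\end{equation}
If $\mu$ is $n$-close and $\xi=\xi_{N_n}[y]$, then Lemma~\ref{lem:fine} gives
\[
\log\theta_{2N_n}(\xi)\le\kappa\log^2(2N_n)+\frac{\log(2\bar CN_n^d)-n\log2}{2\kappa N_n}=-\Bigl(\frac{\log2}{2\kappa}+o(1)\Bigr)n^{1/6}.
\]
We can therefore fix $n_1$, independent of the model, such that for all $n\ge n_1$ and all $n$-close $\mu$,
\begin{equation}\label{eq:n1}
\|y\|_*\le\bar cN_n^{-2d-3},\qquad \theta_{2N_n}(\xi)\le\exp(-n^{1/7})\le N_n^{-d-1}.
\end{equation}

\begin{definition}[Feedback step]\label{def:step}
Let $n\ge n_1$ and $h\in(0,1]$. The \emph{step $(n,h)$} on $[t,t+h]$ chooses a pulse $w$ and a duration $\tau$ from $\mu(t)$ as follows.
\begin{enumerate}
\item[(F)] If $\mu(t)$ is $n$-close, the step is \emph{fine}. Let $w$ be the pulse of Proposition~\ref{prop:synth} for $\xi=\xi_{N_n}[y(t)]\in\witt_{2N_n}$, and let $\tau=\min\{h/2,\,N_n^{-2d-2}\|\xi\|_\infty^2\}$.
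\item[(C)] Otherwise the step is \emph{coarse}. Let $w$ be the pulse selected by Lemma~\ref{lem:coarse} with $R=n^{2d}$ and $r=8^{-n}$, and let $\tau=\min\{h/2,\,64^{-n}e^{-2c_0|w|_1}\}$.
\end{enumerate}
The control plays $w$ on $[t,t+\tau]$ and vanishes on $(t+\tau,t+h)$. If $\xi=0$ in (F), it vanishes throughout.
\end{definition}

A step reads finitely many Fourier coefficients of $\mu(t)$ and does not involve $\sigma$, $V$ or $W$. It returns $u=0$ when $\mu(t)=\bar\mu$. Its control is bounded, so Proposition~\ref{prop:wp} applies. For fixed $n$, its cost is bounded independently of $\mu(t)$, by \eqref{eq:n1} and the finiteness of $\Pc$.

\begin{lemma}[One-step estimates]\label{lem:step}
Apply the step $(n,h)$ on $[t,t+h]$, and let $\varepsilon=\|y(t)\|_1$. The following hold with $C$ independent of $n$ and $h$.
\begin{enumerate}
\item[(i)] In all cases, $\|\mu(t+h)\|_2\le Ch^{-(d+2)/4}$.
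\item[(ii)] If the step is fine, then
\[
\|y(t+h)\|_1\le Ch^{-1/2}N_n^{-1}\varepsilon,\qquad \|y(t+h)\|_2\le Ch^{-(d+2)/4}\varepsilon .
\]
Its cost is at most $\exp(-n^{1/7})$, and at most $C_n\varepsilon^{1/(2\kappa N_n)}$ for a constant $C_n$.
\item[(iii)] If the step is coarse and $\|\mu(t)\|_2\le n^{2d}$, then $\|y(t+h)\|_1\le Ch^{-1/2}8^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We bound $\|y(t+\tau)\|_*$ and then apply Lemma~\ref{lem:smooth} over the remaining time $h-\tau\ge h/2$. The bound $\|y(t+\tau)\|_*\le2\pi\sqrt d$ gives (i). For a fine step, Lemmas~\ref{lem:fast} and~\ref{lem:fine}, Proposition~\ref{prop:synth} and \eqref{eq:n1} give
\begin{align*}
\|y(t+\tau)\|_*&\le\|(\id+\xi)_\#\mu(t)-\bar\mu\|_*+\|\Phi_w-\id-\xi\|_\infty+Ce^{c_0}\sqrt\tau\\
&\le\bar CN_n^{-1}\varepsilon+CN_n^{-d-1}\|\xi\|_\infty\le CN_n^{-1}\varepsilon .
\end{align*}
The cost is at most $\theta_{2N_n}(\xi)$, which gives both cost bounds. In case (iii), Lemmas~\ref{lem:fast} and~\ref{lem:coarse} give $\|y(t+\tau)\|_*\le C8^{-n}$.
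\end{proof}

\subsection{Global finite-time stabilization}

Fix $T\in(0,1]$; longer horizons are covered by $T=1$. For $n\ge n_1$, define
\begin{equation}\label{eq:times}
h_n:=c_Tn^{-3/2},\qquad t_{n_1}:=0,\qquad t_{n+1}:=t_n+h_n,
\end{equation}
where $c_T$ is chosen so that $\sum_{n\ge n_1}h_n=T$. The feedback applies the step $(n,h_n)$ on $[t_n,t_{n+1}]$, and this schedule is repeated with period $T$. By Proposition~\ref{prop:wp}, the closed loop has a unique solution on $[0,T)$.

\begin{theorem}[Global finite-time stabilization]\label{thm:main}
Let the shape functions be saturating, for example \eqref{eq:three}, or \eqref{eq:two} if $d=1$. Let $\bar\mu$ be a positive Lipschitz probability density and let $T\in(0,1]$. The feedback above depends only on these data. For every model $(\sigma,V,W)$ for $\bar\mu$ in the sense of Assumption~\ref{ass}, there is a constant $C$, depending also on $T$, such that the following hold.
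\begin{enumerate}
\item[(i)] For every $\mu_0\in\D$, we have $\|u\|_{L^1(0,T)}\le C$ and
\begin{equation}\label{eq:rate}
\|\mu(t)-\bar\mu\|_2+\int_t^T|u|\le C\exp\bigl(-(T-t)^{-1/4}\bigr),\qquad T/2\le t<T .
\end{equation}
The solution therefore extends continuously in $L^2$, with $\mu(t)=\bar\mu$ and $u(t)=0$ for all $t\ge T$.
\item[(ii)] As $\|\mu_0-\bar\mu\|_2\to0$, we have $\sup_{t\ge0}\|\mu(t)-\bar\mu\|_2+\|u\|_{L^1(0,\infty)}\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $C$ be the constant of Lemma~\ref{lem:step}. We have $h_n^{-1/2}N_n^{-1}=O(n^{-1/12})$ and $h_n^{-(d+2)/4}=O(n^{9d/8})$. So there is $n_0>n_1$, depending on the model, such that for all $n\ge n_0$ and $h=h_n$,
\begin{equation}\label{eq:n0}
Ch^{-1/2}N_n^{-1}\le\tfrac14,\qquad Ch^{-1/2}8^{-n}\le4^{-n-1},\qquad Ch^{-(d+2)/4}\le n^{2d}.
\end{equation}
Put $\varepsilon_n=\|y(t_n)\|_1$, and let $n\ge n_0$. Since $h_{n-1}\ge h_n$, Lemma~\ref{lem:step}(i) gives $\|\mu(t_n)\|_2\le n^{2d}$. Hence $\varepsilon_{n+1}\le\varepsilon_n/4$ if step $n$ is fine, and $\varepsilon_{n+1}\le4^{-n-1}$ if it is coarse. As $\varepsilon_{n_0}\le2$, induction gives
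\begin{equation}\label{eq:geom}
\varepsilon_n\le2\cdot4^{n_0-n},\qquad n\ge n_0 .
\end{equation}
By \eqref{eq:close}, there is $n_2\ge n_0$, independent of $\mu_0$, such that every step $n\ge n_2$ is fine. Therefore
\begin{equation}\label{eq:tail}
\int_{t_n}^T|u|\le\sum_{k\ge n}\exp(-k^{1/7})\le C\exp(-\tfrac12n^{1/7}),\qquad n\ge n_2 .
\end{equation}
The finitely many earlier steps have bounded cost, so $\|u\|_{L^1(0,T)}\le C$.

Let $n>n_2$ and $t\in[t_n,t_{n+1})$. Lemma~\ref{lem:step}(ii) and \eqref{eq:geom} give $\|y(t_n)\|_2\le C2^{-n}$. By Lemma~\ref{lem:energy} and \eqref{eq:tail}, the left side of \eqref{eq:rate} is at most $C\exp(-\frac12n^{1/7})$. On the other hand, $T-t\ge2c_T(n+1)^{-1/2}$, so $(T-t)^{-1/4}\le Cn^{1/8}$. This proves \eqref{eq:rate} for $t\ge t_{n_2+1}$. The first step ends at $h_{n_1}\le T/(2n_1)\le T/2$. After that time, $\|y\|_2$ is bounded uniformly in $\mu_0$ by Lemmas~\ref{lem:step}(i) and~\ref{lem:energy}. This gives \eqref{eq:rate} for the remaining times. Once the state is $\bar\mu$, every step returns $u=0$, and (i) follows.

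For (ii), fix $n\ge n_2$ and let $\|y(0)\|_2\to0$. By \eqref{eq:close}, Lemma~\ref{lem:step}(ii) and induction, all steps before $n$ are eventually fine and their costs tend to zero. Thus $\limsup\|u\|_{L^1}$ is at most the right side of \eqref{eq:tail}. Since $n$ is arbitrary, $\|u\|_{L^1}\to0$. Lemma~\ref{lem:energy} with $s=0$ completes the proof.
\end{proof}

Repeating a single step gives a global counterpart of the exponential estimate in \cite{KMP}.

\begin{corollary}[Periodic sampling]\label{cor:exp}
Let Assumption~\ref{ass} hold with saturating shape functions, and let $\delta>0$. Take $n$ sufficiently large, depending on the model and on $\delta$, and set $h=n^{-3/2}$ and $\gamma=1/(2\kappa N_n)$. Apply the step $(n,h)$ on every interval $[kh,(k+1)h]$. Then there is $C_n$ such that, for all $\mu_0\in\D$ and $t\ge0$,
\[
\|y(t)\|_2+\int_t^\infty|u|\le C_ne^{-\delta t}\bigl(\|y(0)\|_2+\|y(0)\|_2^\gamma\bigr).
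\]
\end{corollary}

\begin{proof}
Take $n\ge n_1$ such that \eqref{eq:n0} holds, $2^n\ge\pi\sqrt d$, and $\gamma h^{-1}\log4\ge\delta$. This is possible because $\gamma/h$ grows like $n^{2/3}$. Put $\varepsilon_k=\|y(kh)\|_1$.

Suppose first that $\varepsilon_0\le4^{-n}$. By \eqref{eq:close} and Lemma~\ref{lem:step}(ii), all steps are fine and $\varepsilon_k\le4^{-k}\varepsilon_0$. Step $k$ costs at most $C_n\varepsilon_k^\gamma\le C_ne^{-\delta kh}\varepsilon_0^\gamma$, and $\|y((k+1)h)\|_2\le C_n\varepsilon_k$. Lemma~\ref{lem:energy} gives the claim.

Now let $\varepsilon_0>4^{-n}$. For $k\ge1$ we have $\varepsilon_{k+1}\le\max\{\varepsilon_k/4,\,4^{-n-1}\}$, so $\varepsilon_{n+2}\le4^{-n}$. The first $n+2$ steps have bounded cost. By the first case and Lemma~\ref{lem:energy}, the left side of the claim is at most $C_ne^{-\delta t}(1+\|y(0)\|_2)$. This suffices, because $\|y(0)\|_2\ge c4^{-n}$.
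\end{proof}

\section{Sharpness in one dimension}\label{sec:sharp}

We say that $u$ \emph{steers $\mu_0$ to $\bar\mu$ in time $T$} if $u$ is bounded on $[0,t]$ for each $t<T$ and $\mu(t)\to\bar\mu$ in $L^2$ as $t\uparrow T$. The controls of Theorem~\ref{thm:main} are of this kind. The next result applies to all such controls, whether or not they come from a feedback.

\begin{theorem}[Obstruction]\label{thm:sharp}
Let $d=1$, let $\alpha_1,\dots,\alpha_m$ be trigonometric polynomials, and let $p\in[1,\infty]$. Assume that $p>1$ or $m=1$. Then there are an integer $n$, a number $\eta>0$ and a smooth function $\varphi$ such that the following holds for
\[
\sigma=1,\qquad W=0,\qquad V(x)=\cos nx,\qquad \bar\mu=Z^{-1}e^{-V}.
\]
For $0<\varepsilon\le\eta$, the function $\mu_0=(1+\varepsilon\varphi)\bar\mu$ is a probability density, and no control with $\|u\|_{L^p(0,T)}\le\eta$ steers it to $\bar\mu$ in a time $T\le\eta$.
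\end{theorem}

\begin{proof}
By passing to a basis of their span, we may assume that the $X_j$ are linearly independent. (If they all vanish, it is enough to treat one arbitrary nonzero field.) Let $D\ge1$ bound their degrees. Constants in this proof depend only on the shape functions and $p$, and $\eta\le1$ will be taken small.

Suppose that such a control exists. Let $\Phi_t=\id+\xi(t)$ be the flow of $b_u$, and set
\[
U(t)=\int_0^tu,\qquad A(t)=\|\xi(t)\|_{C^3},\qquad I^2=\int_0^TA(t)^2\,dt .
\]
Since $\|u\|_{L^1}\le\eta$, we have $|A(t)-A(s)|\le C\int_s^t|u|$ for $s\le t$. In particular $A\le C\eta$ and $I\le C\eta$.

\emph{Step 1: the displacement has almost no high frequencies.} We claim that, for an integer $n$ depending only on $D$ and $p$,
\begin{equation}\label{eq:split}
\xi=\xi_0+\xi_1,\qquad \deg\xi_0(t)<n/2,\qquad R(t):=\|\xi_1(t)\|_{C^3}\le C\eta\bigl(I^2+A(t)^2\bigr).
\end{equation}
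If $m=1$, then $\Phi_t$ is the flow of $X_1$ at time $U(t)$. Thus $\xi=UX_1+\frac12U^2X_1X_1'+O(|U|^3)$ in $C^3$, and $|U|\le CA$ for small $\eta$. This gives \eqref{eq:split} with $n=8D$.

If $p>1$, let $p'$ be the conjugate exponent, fix an integer $k\ge2+p'$, and set $n=4kD$. Starting from $f(x)=x$, iterate $2k$ times the identity
\[
f\circ\Phi_t=f+\sum_j\int_0^tu_j(s)\,(X_jf')\circ\Phi_s\,ds .
\]
The terms of orders $1$ to $2k-1$ form a trigonometric polynomial $\xi_0$ of degree at most $(2k-1)D$. The remainder $\xi_1$ is a finite sum of integrals
\[
\int_{0<s_1<\dots<s_{2k}<t}u_{j_1}(s_1)\cdots u_{j_{2k}}(s_{2k})\,G\circ\Phi_{s_1}\,ds
\]
with fixed trigonometric polynomials $G$. Integrate first in $s_2,s_4,\dots,s_{2k}$. Each of these integrations gives an increment of a component of $U$, so $R\le C\eta^k\sup|U|^k$.

Put $A_\infty=\max A$. The identity $\sum_jU_j(t)X_j=\xi(t)-\sum_j\int_0^tu_j\,(X_j\circ\Phi_s-X_j)\,ds$ and linear independence give $\sup|U|\le CA_\infty$. By H\"older's inequality, $|A(t)-A(s)|\le C|t-s|^{1/p'}$. Since $A(0)=0$, it follows that $A\ge A_\infty/2$ on a subinterval of $[0,T]$ of length $cA_\infty^{p'}$. Hence $A_\infty^{2+p'}\le CI^2$, and $R\le C\eta I^2$. This proves \eqref{eq:split}.

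\emph{Step 2: the equation in the moving frame.} Primes denote derivatives in $x$. Put
\[
z=(\mu\circ\Phi)\Phi'-\bar\mu,\qquad a=(\Phi')^{-2},\qquad q=(V\circ\Phi-V-\log\Phi')' .
\]
For $t<T$ the solution is smooth in $x$. The change of variables removes the control term and, as $\bar\mu'=-\bar\mu V'$, gives
\begin{equation}\label{eq:z}
\partial_tz=\bigl(a(z'+zV'+zq)+aq\bar\mu\bigr)' .
\end{equation}

The operator $f\mapsto-f''+V'f'$ is self-adjoint with compact resolvent on the even $2\pi/n$-periodic functions in $L^2(\bar\mu\,dx)$. Since $V$ is a nonconstant element of this space, there is an eigenfunction $\varphi$ with eigenvalue $\lambda>0$ and $\int V\varphi\bar\mu>0$. This is the function in the statement. It satisfies $\int\varphi\bar\mu=0$, so $\mu_0$ is a probability density for small $\eta$.

We have $a\ge1/2$ and $\|(aq\bar\mu)'\|_2\le CA$. Testing \eqref{eq:z} with $z$ gives $\frac d{dt}\|z\|_2^2\le C\|z\|_2^2+CA\|z\|_2$. Since $\int_0^TA\le\sqrt\eta\,I$,
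\begin{equation}\label{eq:zb}
\|z(t)\|_2\le C(\varepsilon+\sqrt\eta\,I),\qquad 0\le t\le T .
\end{equation}

\emph{Step 3: a signed quadratic drift.} The function $g=\bar\mu\varphi'$ is odd and $2\pi/n$-periodic, and
\begin{equation}\label{eq:g}
\int g=\int gV''=0,\qquad c_*:=\int gV'=\lambda\int V\varphi\bar\mu>0,\qquad \int gV'''=-n^2c_* .
\end{equation}
Let $P(t)=\int\varphi z(t)$. By \eqref{eq:z} and integration by parts,
\[
\dot P=-\lambda P-\int aqg+O(A\|z\|_2).
\]
Taylor expansion in $\xi$, together with \eqref{eq:split}, gives
\[
aq=V''\xi_0+V'\xi_0'-\xi_0''+\tfrac12V'''\xi_0^2-V''\xi_0\xi_0'-2V'(\xi_0')^2+3\xi_0'\xi_0''+O(R+A^3).
\]
If $Q$ is a trigonometric polynomial of degree less than $n$ and $H$ is $2\pi/n$-periodic, then $\int QH=\frac1{2\pi}\int Q\int H$. Using this, \eqref{eq:g} and $\int\xi_0'=0$, we find
\[
-\int aqg=\frac{c_*}{2\pi}\int\Bigl(\frac{n^2}2\xi_0^2+2(\xi_0')^2\Bigr)+O(R+A^3)\ge cA^2-C(R+A^3).
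\]
The inequality holds because all norms are equivalent on trigonometric polynomials of degree less than $n/2$. Now $P(0)=\varepsilon\int\varphi^2\bar\mu$, and $\int_0^T(R+A^3)\le C\eta I^2$. By \eqref{eq:zb}, $\int_0^TA\|z\|_2\le C(\varepsilon^2+\eta I^2)$. Integrating the inequality for $P$ yields
\begin{equation}\label{eq:lower}
e^{\lambda T}P(T)\ge c(\varepsilon+I^2)-C(\varepsilon^2+\eta I^2).
\end{equation}

\emph{Step 4: the terminal condition.} Since $\mu(T)=\bar\mu$, at time $T$ we have
\[
z=(\bar\mu\circ\Phi)\Phi'-\bar\mu=(\bar\mu\xi_0)'+O(R+A^2).
\]
The map $\xi_0\mapsto(\bar\mu\xi_0)'$ is injective on trigonometric polynomials of degree less than $n/2$, because $1/\bar\mu$ is nonconstant and $2\pi/n$-periodic. Hence $A(T)\le C(\|z(T)\|_2+R(T)+A(T)^2)$. For small $\eta$, \eqref{eq:split} and \eqref{eq:zb} then give $A(T)\le C(\varepsilon+\sqrt\eta\,I)$. Finally, $\int\varphi(\bar\mu\xi_0)'=-\int g\xi_0=0$, so
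\[
|P(T)|\le C\bigl(R(T)+A(T)^2\bigr)\le C(\varepsilon^2+\eta I^2).
\]
With \eqref{eq:lower} and $\varepsilon\le\eta$, this gives $\varepsilon+I^2\le C\eta(\varepsilon+I^2)$. As $\varepsilon>0$, this is impossible for small $\eta$.
\end{proof}

Consequently, Theorem~\ref{thm:main} becomes false for $d=1$ if $L^1$ in part (ii) is replaced by $L^p$ for any $p>1$. It also becomes false if only one trigonometric shape function is allowed.

\section{Conclusions}

Three fixed trigonometric potentials stabilize any stationary state of a McKean-Vlasov equation on the torus with positive diffusion and Lipschitz potentials. Convergence holds from every $L^2$ density, takes a prescribed finite time, and requires no knowledge of the model beyond the target. On the circle two potentials suffice, and for trigonometric shape functions neither their number nor the $L^1$ smallness of the controls can be improved.

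The construction is not a numerical method. The coarse pulses come from a compactness argument, the control amplitudes are not uniformly bounded, and measurements are assumed exact. We leave open (i) whether two potentials suffice for $d\ge2$, (ii) for which models finite-time stabilization is possible with bounded controls, and (iii) how the feedback behaves under measurement errors and on the particle system.

\appendix
\section{Technical Lie-algebraic results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:sat}]
Related computations for larger families appear in \cite[Lem.~6.5]{AS2} and \cite[Prop.~27]{BP}.

\emph{The family \eqref{eq:three}.} Let $\g$ be the complexification of the Lie algebra generated by $X_1,X_2,X_3$. It is closed under complex conjugation. With $E(k,a):=e^{\ii k\cdot x}a$, we have
\[
[E(p,a),E(q,b)]=\ii E\bigl(p+q,\,(a\cdot q)b-(b\cdot p)a\bigr).
\]
The bracket $[X_1,X_2]$ is the constant field $\sum_jj\,\e_j$. Its adjoint action has the distinct eigenvalues $\pm\ii j$ on the $2d$ Fourier components of $X_1$. Hence $E(\pm\e_j,\e_j)\in\g$, and the bracket of these two fields gives $\e_j\in\g$. The adjoint actions of $\e_1,\dots,\e_d$ separate all frequencies, so every Fourier component of an element of $\g$ lies in $\g$. From $X_3$ we obtain $E(\pm2\e_j,\e_j)\in\g$, and $E(\e_j+\e_l,\e_j+\e_l)\in\g$ for $l\ne j$. Since
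\[
[E(-\e_j,\e_j),E(\e_j+\e_l,\e_j+\e_l)]=\ii E(\e_l,2\e_j+\e_l),
\]
we also have $E(\pm\e_l,\e_j)\in\g$.

Fix $j$, and let $\Sigma=\{k\in\Z^d:E(k,\e_j)\in\g\}$. It contains $0$, $\pm2\e_j$ and all $\pm\e_l$. By \eqref{eq:half}, it contains $p+q$ whenever $p,q\in\Sigma$ and $p_j\ne q_j$. Thus it contains $\Z\e_j$. Adding $\pm\e_l$, $l\ne j$, repeatedly to $\e_j$ gives all $k$ with $k_j=1$. Adding $-\e_j$ gives all $k$ with $k_j=0$. Adding nonzero multiples of $\e_j$ to these gives $\Sigma=\Z^d$.

\emph{The family \eqref{eq:two}.} Identify fields with functions, and write $s_k=\sin kx$, $c_k=\cos kx$ and $\{f,g\}=2(fg'-gf')$. Then
\begin{align*}
\{s_j,c_k\}&=(k-j)c_{k+j}-(k+j)c_{k-j},\\
\{s_j,s_k\}&=(k-j)s_{k+j}-(k+j)s_{k-j},\\
\{c_j,c_k\}&=(j-k)s_{k+j}-(k+j)s_{k-j}.
\end{align*}
The generated algebra $\g$ contains $s_1$, $c_2$ and $f_1:=\{s_1,c_2\}=c_3-3c_1$. Next,
\[
\{s_1,f_1\}=2c_4-4c_2+6,\qquad \{c_2,f_1\}=-s_5-3s_3-14s_1 .
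\]
So $\g$ contains $f_2:=c_4+3$, $f_3:=s_5+3s_3$ and $f_4:=\frac14\{s_1,f_3\}=s_6-3s_2$. Further,
\[
\{s_1,f_4\}=5s_7-7s_5-3s_3+9s_1,\qquad \{f_1,f_2\}=-s_7+9s_5+33s_3-25s_1 .
\]
Therefore $\{s_1,f_4\}+5\{f_1,f_2\}-38f_3=48s_3-116s_1$, and $s_3\in\g$. Finally,
\[
\{s_1,f_2\}=3c_5-5c_3-6c_1,\qquad \{s_3,c_2\}=-c_5-5c_1,
\]
so $\{s_1,f_2\}+3\{s_3,c_2\}+5f_1=-36c_1$. Hence $\g$ contains $c_1$, the constant $\{s_1,c_1\}=-2$, and $\{1,c_2\}=-4s_2$. Up to scalars, $s_1,c_1,s_2$ are the fields of \eqref{eq:three} for $d=1$, so $\g=\witt$.
\end{proof}

\end{document}
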